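# A larger outside share can slow down BLP's fixed-point iteration

Claude

*Autonomous unpublished manuscript*

**Abstract**

The BLP inversion is commonly thought to converge faster when the outside share is larger. I show that the model does not imply this. Fix tastes and the relative sales of the inside goods, and vary the outside share $\hat s_0$. With two independent normal random coefficients, the local convergence rate $\rho$ can approximate *any* continuous function between $1-\hat s_0$ and $1$, uniformly on compact subintervals of $(0,1)$. The examples use many products, most with very small shares. I also prove that under log-concave tastes, raising the outside share multiplies the convergence time $1/(1-\rho)$ by at most the number of products. This constant is the best possible, even for normal tastes.

JEL Codes: C25, C63, L13

Keywords: Random coefficients logit demand, BLP, Outside good, Market size, Rate of convergence

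---

Berry, Levinsohn, and Pakes (1995), or BLP, estimate demand by first finding the mean utilities $\delta^*$ at which the model shares $\mathcal S(\delta)$ equal the observed shares $\hat{\mathbf s}$. They do so by iterating

$$T(\delta)=\delta+\log\hat{\mathbf s}-\log\mathcal S(\delta).\tag{1}$$

Zerecero (2025) proves that the iterates converge from every starting value. Their local rate is the spectral radius $\rho$ of $\nabla T(\delta^*)$, and a smaller $\rho$ means faster convergence. That paper also bounds $\rho$ in terms of the outside share $\hat s_0$. For tastes that are normal and independent across goods, with variances at most $\overline\sigma^2$, it obtains

$$\rho\le(1-\hat s_0)+\sqrt{(\exp(\overline\sigma^2)-\hat s_0)(1-\hat s_0)}.$$

From such bounds it concludes that a larger outside share speeds up the iteration, as in the simulations of Dubé, Fox, and Su (2012).

In this note I ask how much of that conclusion holds for the rate itself, as opposed to its upper bounds. In the plain logit model all of it does, because $\rho=1-\hat s_0$. With random coefficients, $1-\hat s_0$ is a lower bound. My main result is that, up to an arbitrarily small error, this lower bound is the only restriction on how $\rho\in[0,1)$ varies with the outside share, even with just two normal random coefficients. For example, there is a market with $\rho<0.11$ when the outside share is 90 percent and $\rho>0.99$ when it is 91 percent.

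I then show what does hold. Under log-concave tastes, the *cumulative* error of the linearized iteration is nonincreasing in the outside share. As a result, with $J$ products the convergence time $1/(1-\rho)$ can rise by at most a factor of $J$. An explicit example shows that no smaller factor works.

The closest earlier work consists of the upper bounds of Zerecero (2025), which remain valid, and those of Fukasawa (2027), which use the smallest individual probability of choosing the outside good. I know of no earlier example with normal tastes in which $\rho$ rises with the outside share. The main result is similar in form to the theorem of Greenbaum, Pták, and Strakoš (1996) that any nonincreasing convergence curve is possible for the linear solver GMRES, but the proofs are unrelated.

## 1 The model and its convergence rate

Consumer $i$ chooses inside good $j\in\{1,\dots,J\}$ with probability

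$$\pi_{ij}=\frac{\exp(\delta_j+\mu_{ij})}{1+\sum_{k=1}^J\exp(\delta_k+\mu_{ik})},$$

and the outside good with the remaining probability $\pi_{i0}$. Shares are the exact expectations $\mathcal S_j(\delta)=\mathbb E[\pi_{ij}]$. BLP show that $\mathcal S(\delta)=\hat{\mathbf s}$ has a unique solution whenever all $J+1$ observed shares are positive. The Jacobian $P=\nabla T(\delta)$ has entries

$$P_{jk}=\mathbb E[\pi_{ij}\pi_{ik}]/\mathcal S_j(\delta).$$

My upper bounds use the first assumption below. My examples satisfy the second, which is a special case of it.

**Assumption 1.** *Tastes are $\mu_{ij}=x_j\cdot\nu_i$, where $x_j\in\mathbb R^K$ and $\nu_i$ has a log-concave density on $\mathbb R^K$.*

**Assumption 2.** *Tastes are $\mu_{ij}=x_j\cdot\nu_i$, where $x_j\in\mathbb R^2$ and $\nu_i\sim\mathcal N(0,I_2)$.*

**What is held fixed?** A *market* consists of a taste distribution and relative sales $q_j>0$ with $\sum_jq_j=1$. At outside share $\hat s_0$, the observed shares are $\hat s_j=(1-\hat s_0)q_j$. Raising $\hat s_0$ is thus what a researcher does when she keeps the sales data and assumes a larger market size. Bugni, Horowitz, and Zhang (2026) study identification along the same family of share vectors.

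Evaluate $P$ at the corresponding fixed point, and write $\operatorname{spr}$ for the spectral radius. Define

$$\rho(\hat s_0)=\operatorname{spr}P,\qquad \tau(\hat s_0)=\frac1{1-\rho(\hat s_0)},\qquad h(\hat s_0)=\sum_{t\ge0}P^t\mathbf 1 .$$

I call $\tau$ the *convergence time*. The vector $h$ is the cumulative error of the linearized iteration when every mean utility starts one unit too high. Under Assumption 1, $\rho$ is the exact asymptotic rate of (1) from every start above $\delta^*$ (Remark 1).

## 2 The convergence rate as a function of the outside share

This section states the results and describes the ideas behind them. The Appendix has the proofs.

**Proposition 1.** *Every market satisfies $1-\hat s_0\le\rho(\hat s_0)<1$. Conversely, let $[\underline s,\overline s]\subset(0,1)$, let $\varepsilon>0$, and let $f$ be continuous on $[\underline s,\overline s]$ with $1-s\le f(s)\le1$. Then some market with finitely many products satisfies Assumption 2 and*

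$$|\rho(\hat s_0)-f(\hat s_0)|<\varepsilon\qquad\text{for all }\hat s_0\in[\underline s,\overline s].$$

The construction has one ordinary product, which accounts for almost all sales, and many niche products with extreme characteristics. The niche products include groups that I call switches. A switch converges quickly when the buyers of its products overlap, and at a prescribed slower rate when one of its products has its buyers to itself. Four other products, the gates, determine which case occurs. Long chains of further products make the gates' mean utilities very sensitive to market size, so each switch can be turned on over any short interval of outside shares. Finitely many switches trace out $f$.

The next result shows that a large slowdown needs many products, some with very small sales.

**Proposition 2.** *Let Assumption 1 hold and let $\hat s_0<\hat s_0'$. Then $h(\hat s_0')\le h(\hat s_0)$ componentwise, and*

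$$\frac{\tau(\hat s_0')}{\tau(\hat s_0)}\le\min\Big\{J,\;1+\tfrac12\log\frac1{\min_jq_j}\Big\}.$$

*If in addition the $\mu_{ij}$ are independent across goods, the ratio is also at most $1/\hat s_0$.*

The first claim is a precise sense in which a larger outside share helps. The logarithmic bound limits the slowdown in practice: if every product has at least one millionth of inside sales, the ratio is below 8. The last claim covers the normal specification of Zerecero (2025), and shows that Proposition 1 requires correlation across goods.

With one product, Proposition 2 says that $\rho$ is nonincreasing in the outside share. With more, the factor $J$ is sharp.

**Proposition 3.** *For every $J\ge2$ and $\varepsilon>0$, there are a market with $J$ products satisfying Assumption 2 and outside shares $\hat s_0<\hat s_0'$ such that*

$$\rho(\hat s_0)<\varepsilon\qquad\text{and}\qquad\rho(\hat s_0')>1-\frac1J-\varepsilon.$$

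*Hence, under either assumption, the supremum of $\tau(\hat s_0')/\tau(\hat s_0)$ over markets with $J$ products and pairs $\hat s_0<\hat s_0'$ is exactly $J$.*

Unlike in Proposition 1, the outside shares here are not prescribed. Both are close to one.

**The outside-share correction.** Fukasawa (2027) adds $\log\mathcal S_0(\delta)-\log\hat s_0$ to each component of (1), where $\mathcal S_0=1-\sum_j\mathcal S_j$. Footnote 16 of that paper reports a later result of Zerecero that the correction never worsens the local rate. The correction does not remove the behavior in Proposition 1: the market can be chosen so that the corrected rate is also within $\varepsilon$ of $f$ (Remark 2).

## 3 Conclusion

The known upper bounds on BLP's convergence rate cannot be strengthened into a general statement that a larger outside share gives a faster rate. With two normal random coefficients, the rate can approximately follow any continuous curve above the logit benchmark. Log-concave tastes guarantee a nonincreasing cumulative error, and hence a slowdown of at most the sharp factor $J$. I leave open whether the rate is exactly monotone when tastes are normal and independent across goods.

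## APPENDIX

The first three lemmas collect standard facts. Lemma 4 analyzes a switch in an idealized demand system. Lemmas 5 and 6 obtain that system as a limit of markets with normal tastes and control when the switch is on. Proposition 1 follows, and the other two propositions reuse these tools.

### Proof of Proposition 1

**Lemma 1** (Structure of the Jacobian). *Let $p_1,\dots,p_n$ be positive integrable functions on a measure space, with $\sum_kp_k<1$. Put $H_k=\int p_k>0$ and $\Pi_{kl}=\int p_kp_l/H_k$. Then $\Pi$ has positive entries and row sums below one. It is self-adjoint and positive semidefinite for the inner product $\langle v,v'\rangle=\sum_kH_kv_kv_k'$, and*

$$\max_k\Pi_{kk}\le\operatorname{spr}\Pi\le\operatorname{tr}\Pi.$$

*In particular this applies to $P$, and $1-\hat s_0\le\rho(\hat s_0)<1$.*

*Proof.* The claims about entries and row sums are immediate, and they give $\operatorname{spr}\Pi<1$. The identity $\langle v,\Pi v'\rangle=\int(p\cdot v)(p\cdot v')$ gives self-adjointness and semidefiniteness. So the eigenvalues are nonnegative, and the largest bounds every Rayleigh quotient, including each $\Pi_{kk}$. For $P$, the quotient at $v=\mathbf 1$ is $\mathbb E[(1-\pi_{i0})^2]/(1-\hat s_0)$, which is at least $1-\hat s_0$ by Jensen's inequality. □

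This symmetry is familiar from matrix scaling; see Knight (2008). The next argument is the one Caplin and Nalebuff (1991) apply to market shares.

**Lemma 2** (Concavity of log shares). *Under Assumption 1, each $\log\mathcal S_j$ is concave in $\delta$.*

*Proof.* The function $\log\pi_{ij}$ is affine minus a log-sum-exp of affine functions of $(\delta,\nu_i)$, so it is jointly concave. Multiply $\pi_{ij}$ by the density of $\nu_i$ and apply the theorem of Prékopa (1973): integrating out some arguments of a log-concave function leaves a log-concave function. □

**Remark 1** (The rate is attained). Under Assumption 1, each component of $T$ is convex, so $T(\delta)-\delta^*\ge P(\delta-\delta^*)$ with $P=\nabla T(\delta^*)$. If $\delta^0\ge\delta^*+c\mathbf 1$ with $c>0$, then $\|\delta^t-\delta^*\|_\infty\ge c\|P^t\|_\infty\ge c\rho^t$. The iterates converge (Zerecero, 2025, Proposition 1), and their root rate is at most $\rho$ (Ortega and Rheinboldt, 1970, Theorem 10.1.4). Thus $\|\delta^t-\delta^*\|_\infty^{1/t}\to\rho$.

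**Lemma 3** (Passing to the limit). *Let $U\subseteq\mathbb R^J$ be open and convex, and let $\Phi^R,\Phi:U\to\mathbb R^J$ be $C^1$. Suppose each $\Phi^R$ has concave components and $\Phi^R\to\Phi$ pointwise as $R\to\infty$. Let $E\subset U$ be a compact set on which $\nabla\Phi$ is nonsingular. Then for all large $R$ and all $\eta\in E$, there is $\eta^R$ with $\Phi^R(\eta^R)=\Phi(\eta)$, and $\nabla\Phi^R(\eta^R)\to\nabla\Phi(\eta)$ uniformly in $\eta\in E$.*

*Proof.* When differentiable concave functions converge pointwise to a differentiable function on an open convex set, both the functions and their gradients converge uniformly on compact subsets (Rockafellar, 1970, Theorems 10.8 and 25.7). Consider the map

$$v\mapsto v-\nabla\Phi(\eta)^{-1}\big(\Phi^R(v)-\Phi(\eta)\big).$$

For large $R$ it is $\tfrac12$-Lipschitz on a closed ball around $\eta$ whose radius does not depend on $\eta\in E$ or $R$. It moves the center by $o(1)$, uniformly in $\eta$. Banach's theorem gives a fixed point $\eta^R=\eta+o(1)$, and convergence of the gradients finishes the proof. □

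I now define the idealized system. Fix constants $\alpha_k>1$ and $|\beta_k|<1$ for $k=1,\dots,n$. For $\eta\in\mathbb R^n$ and $g=(g_{-1},g_0,g_1,g_2)\in\mathbb R^4$, let

$$B(y)=\sum_{\gamma=-1}^{2}e^{g_\gamma+\gamma y},\qquad p_k(u,y)=\frac{e^{\eta_k+\alpha_ku+\beta_ky}}{B(y)+\sum_le^{\eta_l+\alpha_lu+\beta_ly}},$$

$$H_k(\eta;g)=\iint_{\mathbb R^2}p_k(u,y)\,e^{-u}\,du\,dy.$$

Also let

$$W(g)=g_0-g_{-1}+\min\{g_0-g_1,\;(g_0-g_2)/2\}.$$

The set of $y$ at which the term $\gamma=0$ is the largest in $B(y)$ is an interval of length $\max\{W(g),0\}$.

**Lemma 4** (The switch). *Let $0<\varepsilon<r<1$. There are $n$, constants $(\alpha_k,\beta_k)$, weights $w_k>0$ and a number $W_0$ with the following properties. The map $H$ is finite and $C^1$. For all $g\in\mathbb R^4$ and $m\in\mathbb R$, the system $H_k(\eta;g)=w_ke^{-m}$ has a unique solution, continuous in $(g,m)$. At this solution, $\Pi=I-\nabla_\eta\log H$ satisfies:*

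*(i) $\operatorname{spr}\Pi\le r$;*

*(ii) $\operatorname{spr}\Pi\le\varepsilon$ if $W(g)\le0$;*

*(iii) $\operatorname{spr}\Pi\ge r-\varepsilon$ if $W(g)\ge W_0$.*

*Proof.* Choose

$$\frac1{1-\varepsilon/2}=\alpha_1<\dots<\alpha_n=\frac1{1-r}$$

with consecutive gaps below one. Then $\theta_k=(\alpha_k-1)/\alpha_{k-1}$ lies in $(0,1)$ for $k\ge2$. Pick $\beta>0$ with $2\beta<\min_k(1-\theta_k)$. Set $\beta_k=-\beta$ for $k<n$ and $\beta_n=\beta$. The weights, chosen in Step 3, will all be at most $1/n$.

*Step 1: Solvability and (i).* For $0<\kappa<\alpha$ and $a,b>0$, translating $u$ gives

$$\int_{\mathbb R}\frac{e^{\kappa u}}{a+be^{\alpha u}}\,du=C(\kappa,\alpha)\,a^{\kappa/\alpha-1}b^{-\kappa/\alpha},\qquad C(\kappa,\alpha)<\infty.\tag{2}$$

Let $\bar p_k$ be $p_k$ with the terms $l\ne k$ dropped from its denominator, so that $p_k\le\bar p_k\le\sum_lp_l$. By (2), for any interval $E$,

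$$Z_k(E):=\int_E\int_{\mathbb R}\bar p_k\,e^{-u}\,du\,dy=C(\alpha_k-1,\alpha_k)\int_E\Big(\frac{e^{\eta_k+\beta_ky}}{B(y)}\Big)^{1/\alpha_k}dy.\tag{3}$$

This is finite because $B(y)$ exceeds a multiple of $e^{|y|}$. Hence $H$ is finite. The derivatives of $p_k$ in $(\eta,g)$ are bounded in absolute value by $p_k$, and $p_k$ varies by a bounded factor over bounded sets of $(\eta,g)$. So $H$ is $C^1$, and $\Pi$ has the form in Lemma 1 for the measure $e^{-u}du\,dy$.

Write $\boldsymbol\alpha=(\alpha_1,\dots,\alpha_n)$. Translating $u$ shows that $H(\eta+t\boldsymbol\alpha;g)=e^tH(\eta;g)$. Differentiating in $t$,

$$\Pi\boldsymbol\alpha=\boldsymbol\alpha-\mathbf 1\le r\boldsymbol\alpha.\tag{4}$$

Since $\Pi$ and $\boldsymbol\alpha$ are positive, this proves (i). It also gives $\|(I-\Pi)^{-1}\|_\infty=\alpha_n$ at every $\eta$. Hadamard's theorem states that a $C^1$ map of $\mathbb R^n$ with uniformly bounded inverse Jacobian is a homeomorphism onto $\mathbb R^n$ (Ortega and Rheinboldt, 1970, Section 5.3). Applied to $\log H(\cdot\,;g)$, it gives existence and uniqueness. The implicit function theorem gives continuity.

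*Step 2: Normalization.* At the solution, $\Pi$ is unchanged if we change $m$, multiply $B$ by a positive constant, or translate $B$ in $y$. Each change is absorbed by shifting $\eta$ and translating $(u,y)$. So take $m=0$ and put $t=\max\{W(g),0\}/2$.

The convex function $\max_\gamma(g_\gamma+\gamma y)$ is minimized on an interval of length $2t$. Its slope is $-1$ to the left of that interval and $1$ or $2$ to the right. We may therefore assume

$$e^{(|y|-t)_+}\le B(y)\le4e^{2(|y|-t)_+}.\tag{5}$$

From $p_k\le\bar p_k\le\sum_lp_l$ we also have

$$w_k\le Z_k(\mathbb R)\le\textstyle\sum_lw_l\le1.\tag{6}$$

*Step 3: Proof of (ii).* Here $t=0$. Constants in this step do not depend on $g$ or on the weights. By (3), (5) and (6), every $\eta_k$ is bounded above by a constant. The denominator of $p_k$ is then bounded on the unit square, so $e^{\eta_k}\le Cw_k$. The same three displays give $w_k\le Ce^{\eta_k/\alpha_k}$. Hence, for $k\ge2$,

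$$\Pi_{kk}=\frac1{w_k}\iint p_k^2\,e^{-u}\,du\,dy\le C\iint\min\{1,\,Cw_ke^{\alpha_ku+\beta_ky}\}\,D_k(u,y)\,du\,dy,$$

where

$$D_k(u,y)=\frac{e^{(\alpha_k-1)u+\beta_ky}}{e^{|y|}+(w_{k-1}/C)^{\alpha_{k-1}}\,e^{\alpha_{k-1}u+\beta_{k-1}y}}.$$

By (2), $\int D_k\,du$ is a multiple of $\exp\{(\beta_k-\theta_k\beta_{k-1})y-(1-\theta_k)|y|\}$. This is integrable by the choice of $\beta$.

The bound on $\Pi_{kk}$ depends only on $w_{k-1}$ and $w_k$. By dominated convergence, it tends to zero as $w_k\to0$ with $w_{k-1}$ fixed. Set $w_1=1/n$, and choose $w_2,\dots,w_n\le1/n$ in turn so that each bound is at most $\varepsilon/(2n)$. The first row of (4) gives $\Pi_{11}\le1-1/\alpha_1=\varepsilon/2$. Thus $\operatorname{spr}\Pi\le\operatorname{tr}\Pi\le\varepsilon$.

*Step 4: Proof of (iii).* The weights are now fixed, and $t>0$. For $k<n$, displays (3), (5) and (6) give

$$Z_k([0,\infty))\le\frac{Z_k([0,\infty))}{Z_k([-t,0])}\le\frac{4\int_0^\infty e^{-\beta y/\alpha_k}dy}{\int_{-t}^0e^{-\beta y/\alpha_k}dy}\le\frac4{e^{\beta t/\alpha_n}-1}.$$

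By symmetry, the same bound holds for $Z_n((-\infty,0])$. Bound $p_np_k$ by $\bar p_k$ where $y\ge0$ and by $\bar p_n$ where $y<0$. This yields

$$w_n\Pi_{nk}\le\frac8{e^{\beta t/\alpha_n}-1}.$$

The last row of (4) now shows that $\Pi_{nn}\to1-1/\alpha_n=r$ as $t\to\infty$, uniformly in $g$. Since $\operatorname{spr}\Pi\ge\Pi_{nn}$, (iii) follows. □

**Definition 1** (Designs). *A* design *is a list of affine functions $\ell_j(z)=a_j+b_j\cdot z$ on $\mathbb R^2$, for $j=0,\dots,J$, with $\ell_0=0$. At scale $R>0$ it specifies the tastes of Assumption 2 with $x_j=Rb_j$. The* leaders *at $z$ are the elements of $\mathcal L(z)=\arg\max_j\ell_j(z)$.*

**Definition 2** (Anchors, links and switches). *Each of the following comes with a point of $\mathbb R^2$, its* site.

*(a) Product 1 is an* anchor, *with site $0$, if $\ell_1=0$ and $\mathcal L(0)=\{0,1\}$.*

*(b) Product $j$ is a* link *with site $z$ if every $k\in\mathcal L(z)$ has $k<j$ and $b_k=b_j-z$.*

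*(c) Take constants from Lemma 4. A group of $n$ consecutive products is a* switch *if the following holds in some orthonormal coordinates, for some $A,\lambda>0$ and $\bar b\in\mathbb R^2$. The slopes of the group are $\bar b+(A\alpha_k,\lambda\beta_k)$. The leaders at the site $(A,0)$ are exactly this group and four earlier products, the* gates, *with slopes $\bar b+(0,\lambda\gamma)$ for $\gamma=-1,0,1,2$.*

**Lemma 5** (Limiting shares). *Write $\delta=R^2a+\eta$, with $\eta_0=0$. For each product of a kind in Definition 2, there are numbers $\kappa_j(R)$ such that, for every $\eta$,*

$$\log\mathcal S_j(R^2a+\eta)-\kappa_j(R)\to\Phi_j(\eta)\qquad\text{as }R\to\infty.$$

*(a) For an anchor, $\kappa_1=0$ and $\Phi_1=\eta_1-\log(1+e^{\eta_1})$. In this case all other inside shares tend to zero.*

*(b) For a link with site $z$ and any $p\in\mathcal L(z)$,*

$$\kappa_j=R^2\big(a_j-a_p+|z|^2/2\big),\qquad\Phi_j=\eta_j-\log\sum_{k\in\mathcal L(z)}e^{\eta_k}.$$

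*(c) For the $k$th member of a switch, $\Phi_j=\log H_k$, evaluated at the members' coordinates of $\eta$, with $g$ given by the gates' coordinates.*

*Proof.* At $\nu=Rz+v$, the utility $\delta_j+x_j\cdot\nu$ equals $R^2\ell_j(z)+Rb_j\cdot v+\eta_j$. For fixed $v$, only leaders at $z$ are chosen in the limit. Taking $z=0$ and using bounded convergence proves (a).

For (b), write $\pi_j(\nu)$ for the choice probability. Then

$$\pi_j(\nu)=\pi_p(\nu)\exp\{R^2(a_j-a_p)+\eta_j-\eta_p+Rz\cdot\nu\}.$$

Completing the square in the normal density gives $\mathcal S_j=e^{\kappa_j+\eta_j-\eta_p}\,\mathbb E[\pi_p(Rz+\nu)]$. The leaders at $z$ have a common slope, so the expectation tends to $e^{\eta_p}/\sum_{k\in\mathcal L(z)}e^{\eta_k}$.

For (c), substitute $\nu=\big(RA+u/(RA),\;y/(R\lambda)\big)$. Up to a common term, the gates' utilities are $g_\gamma+\gamma y$ and the members' utilities are $\eta_k+\alpha_ku+\beta_ky$. Relative to that term, all other utilities tend to $-\infty$. So the $k$th member's choice probability is at most $p_k(u,y)$ and converges to it. The normal measure becomes

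$$\frac{e^{-R^2A^2/2}}{2\pi R^2A\lambda}\,\exp\Big\{-\frac{u^2}{2R^2A^2}-\frac{y^2}{2R^2\lambda^2}\Big\}\,e^{-u}\,du\,dy.$$

Let $e^{\kappa_j}$ be the leading fraction and apply dominated convergence. □

Call a design *complete* if product 1 is an anchor and every other product is a link or belongs to a switch. Attach a constant $c_j$ to each product: zero for the anchor, $\log w_k$ for the $k$th member of a switch, and any number for a link. For $m>0$, consider the system

$$\Phi(\eta)=c-m\mathbf 1.\tag{7}$$

By Lemmas 4 and 5, it can be solved in order of the products, and its solution $\eta(m)$ is continuous. The matrix $I-\nabla\Phi(\eta(m))$ is block lower triangular. Its diagonal blocks are $e^{-m}$ for the anchor, $0$ for each link, and the matrix $\Pi$ of Lemma 4 for each switch.

**Lemma 6** (Timing a switch). *Take a complete design with its constants, a compact interval $\mathcal M\subset(0,\infty)$, a point $\bar m\in\mathcal M$, and numbers $\Delta>0$ and $0<\varepsilon<r<1$. One can append links and one switch, without changing the leaders at any existing site, so that for $m\in\mathcal M$ the new switch satisfies $\operatorname{spr}\Pi\le r$ and*

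$$\operatorname{spr}\Pi\ge r-\varepsilon\ \text{ if }|m-\bar m|\le\Delta,\qquad\operatorname{spr}\Pi\le\varepsilon\ \text{ if }|m-\bar m|\ge3\Delta.$$

*Proof.* Call a vector $\mathbf e$ *regular* if exactly one of the design's distinct slopes maximizes $b\cdot\mathbf e$, and denote that slope by $b(\mathbf e)$. For fixed $z_0$ and all large $t$, the leaders at $z_0+t\mathbf e$ are then the alternatives with the highest intercept among those with slope $b(\mathbf e)$.

We can therefore append a link with site $z_0+t\mathbf e$ and slope $b(\mathbf e)+z_0+t\mathbf e$. A low enough intercept ensures that it is not a leader at any site, old or new. Finitely many links can be appended at once in this way, with a common intercept.

*Step 1: Three chains.* Rotate the coordinates so that

$$\mathbf e_0=(1,0),\qquad\mathbf e_1=(-1,-2),\qquad\mathbf e_2=(-1,2)$$

are regular. All but finitely many rotations will do. Let $\omega_i(m)=\log\sum_ke^{\eta_k(m)}$, where the sum is over the leaders far along $\mathbf e_i$ in the given design. These three functions are bounded on $\mathcal M$.

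A new link with site $t\mathbf e_i$ becomes the only maximizer of $b\cdot\mathbf e_i$. It does not change the maximizers in the other two directions, because the three vectors have negative pairwise inner products.

Fix a positive integer $N$. Append $iN$ links along $\mathbf e_i$, one after another. Then append one more link along each of the three directions, using a common $t$. Give all these links $c_j=0$. By (7) and Lemma 5(b), each link subtracts $m$. The last link along $\mathbf e_i$ therefore has

$$\eta_j(m)=\omega_i(m)-(iN+1)m.$$

*Step 2: The gates.* Let $\mathbf d_\gamma=(1,2\gamma-2)$. The inner products $\mathbf e_i\cdot\mathbf d_\gamma$ are:

| | $\gamma=-1$ | $\gamma=0$ | $\gamma=1$ | $\gamma=2$ |
|---|---|---|---|---|
| $\mathbf e_0$ | $1$ | $1$ | $\mathbf 1$ | $1$ |
| $\mathbf e_1$ | $\mathbf 7$ | $\mathbf 3$ | $-1$ | $-5$ |
| $\mathbf e_2$ | $-9$ | $-5$ | $-1$ | $\mathbf 3$ |

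Take the common $t$ in Step 1 large. Then the only maximizer of $b\cdot\mathbf d_\gamma$ is the last link of the chain marked in bold in column $\gamma$.

Append four links with slopes $t'\mathbf d_\gamma$, sites $t'\mathbf d_\gamma-b(\mathbf d_\gamma)$, and a common intercept. Take $t'$ large, and in particular above the first coordinate of every earlier slope. These slopes equal $\bar b+(0,\lambda\gamma)$ with $\bar b=t'\mathbf d_0$ and $\lambda=2t'$.

Give the four links the constants $0$, $0$, $-N(\bar m+2\Delta)$ and $N(\bar m-2\Delta)$, in increasing order of $\gamma$. By (7), their coordinates $g_\gamma(m)$ satisfy $g_0=g_{-1}$ and

$$g_0-g_1=N(2\Delta+\bar m-m)+\omega_1-\omega_0,\qquad g_0-g_2=N(2\Delta+m-\bar m)+\omega_1-\omega_2.$$

The $\omega_i$ do not depend on $N$. So for $N$ large, $W(g(m))\ge W_0$ when $|m-\bar m|\le\Delta$, and $W(g(m))\le0$ when $|m-\bar m|\ge3\Delta$.

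*Step 3: The switch.* For large $A$, the leaders at $(A,0)$ are exactly these four links. Let $\bar\ell$ be the affine function of the one with $\gamma=0$. Append the $n$ functions

$$\bar\ell(z)+A\alpha_k(z_1-A)+\lambda\beta_kz_2,\qquad k=1,\dots,n.$$

They tie with the gates at $(A,0)$. At each earlier site they tend to $-\infty$ as $A\to\infty$. For large $A$ they thus form a switch and leave the leaders at all earlier sites unchanged. Lemma 4 gives the three inequalities. □

*Proof of Proposition 1.* The first claim is in Lemma 1. For the converse, it suffices to treat $f<1$ and to obtain an error below $3\varepsilon$ for all small $\varepsilon$.

Put $\varphi(m)=f(1-e^{-m})$. Extend $\varphi$ continuously to a compact interval $\mathcal M\subset(0,\infty)$ whose interior contains its domain, keeping $e^{-m}\le\varphi(m)<1$. Let $\varepsilon<\min\varphi$. Choose $\Delta$ so that $|\varphi(m)-\varphi(m')|\le\varepsilon$ whenever $|m-m'|\le3\Delta$. Cover $\mathcal M$ by finitely many intervals of radius $\Delta$ with centers $m_l\in\mathcal M$.

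Start from an anchor alone. Apply Lemma 6 once for each $l$, with $\bar m=m_l$ and $r=\varphi(m_l)$. Later applications do not affect earlier switches. The resulting matrices $\Pi^l(m)$ satisfy

$$\varphi(m)-2\varepsilon\le\max_l\operatorname{spr}\Pi^l(m)\le\varphi(m)+\varepsilon\qquad\text{for all }m\in\mathcal M.\tag{8}$$

Since $e^{-m}\le\varphi(m)$, the block triangular matrix $I-\nabla\Phi(\eta(m))$ has a spectral radius within the same bounds. That radius is below one, so $\nabla\Phi(\eta(m))$ is nonsingular.

By Lemmas 2 and 5, Lemma 3 applies to $\Phi^R(\eta)=\log\mathcal S(R^2a+\eta)-\kappa(R)$ and $E=\eta(\mathcal M)$. It shows that at the observed shares

$$\hat s_j=e^{\kappa_j(R)+c_j}e^{-m},$$

the Jacobian $\nabla T(\delta^*)$ converges to $I-\nabla\Phi(\eta(m))$, uniformly on $\mathcal M$. The spectral radii converge uniformly too.

For fixed $R$, these shares come from a single market, with $q_j$ proportional to $e^{\kappa_j(R)+c_j}$. By Lemma 5(a), $\kappa_j(R)\to-\infty$ for $j\ge2$. Hence $m=-\log(1-\hat s_0)+o(1)$ uniformly. Uniform continuity of $\varphi$ now gives $|\rho(\hat s_0)-f(\hat s_0)|<3\varepsilon$ on $[\underline s,\overline s]$ for large $R$. □

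**Remark 2** (The corrected iteration). The outside-share correction replaces $P$ by $P-\mathbf 1v^\top$, where

$$v_k=\frac{\mathbb E[\pi_{i0}\pi_{ik}]}{\hat s_0}=\frac{\hat s_k\,(1-(P\mathbf 1)_k)}{\hat s_0}.$$

In the markets above, $v_1\to e^{-m}$ and $v_k\to0$ for $k\ge2$, uniformly on $\mathcal M$. Only the first column of the limiting matrix changes, and its first diagonal block becomes zero. By (8), the corrected rate is also within $3\varepsilon$ of $f$ for large $R$.

### Proofs of Propositions 2 and 3

Parts (i) and (ii) of the next lemma are standard estimates for reversible Markov chains; see Aldous and Fill (2002).

**Lemma 7** (Cumulative error and convergence time). *At any fixed point:*

*(i) $\tau\le\max_jh_j\le J\tau$;*

*(ii) $h_j\le\tau\big(1+\tfrac12\log(1/q_j)\big)$;*

*(iii) if Assumption 1 holds and the $\mu_{ij}$ are independent across goods, then $h_j\le\tau/\hat s_0$.*

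*Proof.* *(i)* The matrix $G=(I-P)^{-1}$ is nonnegative and has spectral radius $\tau$, so $\tau\le\|G\|_\infty=\max_jh_j$. For $j\ne k$ we have $G_{jk}=\sum_lP_{jl}G_{lk}$. The row sums of $P$ are below one, so the largest entry in column $k$ is $G_{kk}$. By self-adjointness, $G_{kk}\le\tau$. Summing over $k$ gives $h_j\le J\tau$.

*(ii)* Let $u(t)=e^{-t(I-P)}\mathbf 1$, so that $h=\int_0^\infty u(t)\,dt$ and $0\le u_j\le1$. In the inner product of Lemma 1,

$$\hat s_ju_j(t)^2\le\langle u(t),u(t)\rangle\le e^{-2t/\tau}(1-\hat s_0).$$

Thus $u_j(t)\le\min\{1,q_j^{-1/2}e^{-t/\tau}\}$. Integrate over $t$.

*(iii)* I leave product $j$ out, as in Zerecero (2025, Lemma 5). Define

$$Y=\log\Big(1+\sum_{k\ne j}e^{\delta_k+\mu_{ik}}\Big),\qquad\Gamma(y)=\mathbb E\Big[\frac1{1+e^{\delta_j+\mu_{ij}-y}}\Big].$$

By independence, $\Gamma(Y)=\mathbb E[1-\pi_{ij}\mid Y]$ and $\Gamma'(Y)=\mathbb E[\pi_{ij}(1-\pi_{ij})\mid Y]$. By Prékopa's theorem $\Gamma$ is log-concave, so $\Gamma'/\Gamma$ is nonincreasing. Two nonincreasing functions of $Y$ have nonnegative covariance under any law. Applying this to $\Gamma'/\Gamma$ and $e^{-y}$, under the law of $Y$ reweighted by $\Gamma(Y)$, gives

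$$\mathbb E[\Gamma'(Y)e^{-Y}]\;\mathbb E[\Gamma(Y)]\ge\mathbb E[\Gamma'(Y)]\;\mathbb E[\Gamma(Y)e^{-Y}].$$

Since $\pi_{i0}=e^{-Y}(1-\pi_{ij})$, this reads

$$\mathbb E[\pi_{ij}\pi_{i0}]\,(1-\hat s_j)\ge\mathbb E[\pi_{ij}(1-\pi_{ij})]\,\hat s_0.$$

Dividing by $\hat s_j$ gives $1-(P\mathbf 1)_j\ge\hat s_0(1-P_{jj})\ge\hat s_0/\tau$ for every $j$. Multiplying by $G$ gives $\mathbf 1\ge(\hat s_0/\tau)h$. □

*Proof of Proposition 2.* Let $\delta$ and $\delta'$ be the two fixed points, with Jacobians $P$ and $P'$. Then $\log\mathcal S(\delta)-\log\mathcal S(\delta')=m\mathbf 1$ for some $m>0$. The Jacobian of $\log\mathcal S$ is $I-P$, so the tangent inequalities from Lemma 2, at $\delta$ and at $\delta'$, give

$$(I-P)(\delta-\delta')\le m\mathbf 1\le(I-P')(\delta-\delta').$$

Both $I-P$ and $I-P'$ have nonnegative inverses. Therefore

$$m\,h(\hat s_0')\le\delta-\delta'\le m\,h(\hat s_0).$$

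This proves the first claim. It also gives $\tau(\hat s_0')\le\max_jh_j(\hat s_0')\le\max_jh_j(\hat s_0)$. Lemma 7, applied at $\hat s_0$, supplies the three bounds. □

*Proof of Proposition 3.* Fix $r\in(1,2)$. Put $z_1=(1-t,t)$, with $t\in(0,\tfrac12)$ so small that

$$r<2-t\qquad\text{and}\qquad|z_1|(r-|z_1|)<(r^2-1)/2.\tag{9}$$

This is possible because $r-1<(r^2-1)/2$. For a small $\zeta>0$, put $z_j=(1+j\zeta,0)$ for $j=2,\dots,J$. Define a design by

$$\ell_j(z)=\ell_{j-1}(z)+z_j\cdot(z-z_j)-\zeta/2,$$

so that $b_j=z_1+\dots+z_j$. At scale $R$, consider the two share vectors

$$\hat s_j=e^{-R^2(|z_j|^2+\zeta)/2},\qquad\hat s_j'=e^{-R^2r_j^2/2},\qquad\text{where }r_j^2=|z_j|^2+\zeta+r^2-1.$$

They are proportional and $\hat{\mathbf s}'<\hat{\mathbf s}$. For large $R$, they thus describe one market at outside shares $\hat s_0<\hat s_0'$.

*Step 1: The smaller outside share.* For small $\zeta$, the increment $z_j\cdot(z_k-z_j)-\zeta/2$ is positive when $j<k$ and negative when $j\ge k$. There are four cases:

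- For $j,k\ge2$, it equals $\zeta[(1+j\zeta)(k-j)-\tfrac12]$.
- For $j=k=1$, it equals $-\zeta/2$.
- For $j=1<k$, it tends to $t-2t^2>0$ as $\zeta\to0$.
- For $k=1<j$, it tends to $-t<0$.

So $\mathcal L(z_k)=\{k-1\}$, and every product is a link. Lemma 5(b) gives $\kappa_k=\log\hat s_k$ and $\Phi_k=\eta_k-\eta_{k-1}$. The matrix $I-\nabla\Phi$ is nilpotent. Lemma 3 with $E=\{0\}$ gives $\rho(\hat s_0)\to0$ as $R\to\infty$.

*Step 2: The larger outside share.* For $v\in\mathbb R^J$, put $\ell_j^v(z)=v_j+b_j\cdot z$ and $\ell_0^v=0$. At $\delta=R^2v$ and $\nu=Rz$, the probability of choosing $j$ is within a factor $J+1$ of $\exp\{R^2(\ell_j^v(z)-\max_k\ell_k^v(z))\}$. Laplace's method gives

$$R^{-2}\log\mathcal S_j(R^2v)\to\Psi_j(v):=\max_z\Big\{\ell_j^v(z)-\max_{k\ge0}\ell_k^v(z)-\tfrac12|z|^2\Big\}.\tag{10}$$

Define $v^*$ by $v_1^*=-(r_1^2+|b_1|^2)/2$ and $v_j^*=-r_j|b_j|$ for $j\ge2$. Let $y_1=b_1$. For $j\ge2$, let $\lambda_j=-v_j/|b_j|^2$ and $y_j=\lambda_jb_j$, so that $\ell_j^v(y_j)=0$. I claim that for small $\zeta$ and all $v$ in a ball around $v^*$,

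$$0<\lambda_j<1\ \ (j\ge2),\qquad\ell_1^v(y_1)<0,\qquad\ell_k^v(y_j)<0\ \ (j,k\ge1,\ j\ne k).\tag{11}$$

By continuity, it suffices to check this at $\zeta=0$ and $v=v^*$. There $b_j=(j-t,t)$, and $\lambda_j=r/|b_j|<1$ by (9). The points $y_j$ are distinct and lie in the disc $|z|\le r$. On that disc, $\ell_1^v<0$ by (9). For $k\ge2$, the function $\ell_k^v(z)=b_k\cdot z-r|b_k|$ is negative on the disc except at $y_k$. This proves (11).

Now bound $\ell_j^v-\max_k\ell_k^v$ in (10). For $j=1$ it is at most $\ell_1^v$. For $j\ge2$ it is at most $\min\{\ell_j^v,0\}\le\lambda_j\ell_j^v$. The resulting concave quadratic is maximized at $y_j$, where the bound is an equality by (11). Hence, near $v^*$,

$$\Psi_1(v)=v_1+\tfrac12|b_1|^2,\qquad\Psi_j(v)=-\frac{v_j^2}{2|b_j|^2}\quad(j\ge2).$$

In particular $\Psi_j(v^*)=-r_j^2/2=R^{-2}\log\hat s_j'$ for every $j$. Also, $\nabla\Psi(v^*)$ is diagonal, with entries $1,\,r_2/|b_2|,\dots,r_J/|b_J|$.

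Apply Lemma 3 to $v\mapsto R^{-2}\log\mathcal S(R^2v)$, whose Jacobian is $I-\nabla T(R^2v)$. It gives

$$\lim_{R\to\infty}\rho(\hat s_0')\ge1-r_J/|b_J|.$$

The right side approaches $1-1/J$ when we choose $r$ close to one, then $t$ small, then $\zeta$ small. This proves the two inequalities. Together with Proposition 2, they show that the supremum is $J$. □

## References

Aldous, D. and J. A. Fill (2002): *Reversible Markov Chains and Random Walks on Graphs*, unfinished monograph.

Berry, S., J. Levinsohn, and A. Pakes (1995): "Automobile Prices in Market Equilibrium," *Econometrica*, 63, 841–890.

Bugni, F. A., J. L. Horowitz, and L. Zhang (2026): "Demand Estimation without Knowledge of Outside Good Shares," arXiv:2602.19154.

Caplin, A. and B. Nalebuff (1991): "Aggregation and Imperfect Competition: On the Existence of Equilibrium," *Econometrica*, 59, 25–59.

Dubé, J.-P., J. T. Fox, and C.-L. Su (2012): "Improving the Numerical Performance of Static and Dynamic Aggregate Discrete Choice Random Coefficients Demand Estimation," *Econometrica*, 80, 2231–2267.

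Fukasawa, T. (2027): "Fast and Simple Inner-Loop Algorithms of Static / Dynamic BLP Estimations," arXiv:2404.04494, version of January 2027.

Greenbaum, A., V. Pták, and Z. Strakoš (1996): "Any Nonincreasing Convergence Curve Is Possible for GMRES," *SIAM Journal on Matrix Analysis and Applications*, 17, 465–469.

Knight, P. A. (2008): "The Sinkhorn–Knopp Algorithm: Convergence and Applications," *SIAM Journal on Matrix Analysis and Applications*, 30, 261–275.

Ortega, J. M. and W. C. Rheinboldt (1970): *Iterative Solution of Nonlinear Equations in Several Variables*, New York: Academic Press.

Prékopa, A. (1973): "On Logarithmic Concave Measures and Functions," *Acta Scientiarum Mathematicarum*, 34, 335–343.

Rockafellar, R. T. (1970): *Convex Analysis*, Princeton: Princeton University Press.

Zerecero, M. (2025): "Convergence Properties of BLP's Fixed-Point Iteration," working paper, University of California, Irvine.
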